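\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Fb}{\overline{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title[Importance sampling for heavy-tailed risk measures]{Importance
sampling for heavy-tailed risk measures -- an elementary proof of the
second moment bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Risk measures of a heavy-tailed random walk can be computed efficiently
by dynamic mixture algorithms. This rests on a second moment bound due
to Hult and Svensson. We give a short proof of the bound, in which a
change of variable in the largest step and Fatou's lemma take the place
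of weak convergence and multivariate regular variation. The proof also
gives smaller constants. The original statement needs certain
restrictions, and examples show that those imposed here cannot be
removed.
\end{abstract}

\maketitle

\section{Introduction}

Value-at-Risk and expected shortfall at a high level are determined by
losses that seldom occur, which makes them expensive to compute by plain
simulation. \citet{HS09b}, building on \citet{G96}, compute them with an
importance sampling algorithm designed for a single tail probability.
For a heavy-tailed random walk the efficiency of this method rests on
their Theorem 5.2. The purpose of this note is to give an elementary
proof of that theorem.

The problem is the following. Let $X=Z_1+\dots+Z_n$ be a sum of
independent and identically distributed steps with a regularly varying
tail. Denote its distribution by $\mu$ and its tail by $\Fb_X$. A
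dynamic mixture algorithm alters the law of the steps until their sum
exceeds a threshold $\lambda$. Let $\nu_\lambda$ be the resulting
distribution of $X$ and $w_\lambda=d\mu/d\nu_\lambda$. Under conditions
on the algorithm at the levels $c\ge c_0>0$, the theorem asserts that
\begin{align}\label{eq:HS}
  \limsup_{\lambda\to\infty}
  \frac{E_{\nu_\lambda}[w_\lambda(X)^2;\,X>c\lambda]}{\Fb_X(\lambda)^2}
  \le \sum_{i=1}^n\varphi_i(c),\qquad c\ge c_0,
\end{align}
where $\varphi_i(c)$ is an explicit integral that accounts for a large
$i$th step.

In a simulation one uses the likelihood ratio $W$ of the whole path in
place of $w_\lambda(X)$. \citet{HS09b} use the same notation for the
two, so we treat both.
\begin{itemize}
\item For $w_\lambda(X)$ we prove \eqref{eq:HS} for every $c\ge c_0$,
  with the sum replaced by its last term. We assume either that
  $c_0\le1$, as in all applications in \citet{HS09b}, or that the steps
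  have a regularly varying density, as in \citet{HS09a}.
\item For $W$ we prove \eqref{eq:HS} for $c_0\le1\le c$, with the sum
  divided by $n^2$.
\end{itemize}
In each of the remaining cases the assertion is false in general, as we
show by example.

\citet{DLW07} introduce the first algorithm of this kind and analyze its
second moment by weak convergence. \citet{BG08} bound the second moment
of a different state-dependent algorithm by Lyapunov inequalities.
\citet{HS09a} extend the weak convergence method to general mixtures at
$c=1$, and \citet{HS09b} refer to that argument for the proof of
\eqref{eq:HS}. We know of no simpler one. It begins by bounding the
normalized weight. It then imports the subexponential asymptotics of $X$
and the multivariate regular variation of $(Z_1,\dots,Z_n)$, constructs
continuity sets for the limit measure, shows that their complement is
negligible, and integrates uniformly convergent majorants against weakly
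convergent measures.

We keep the first step, the bound on the weight, and need none of the
others. The event $\{X>c\lambda\}$ is split according to which step is
largest, as in the estimator of \citet{AK06}, and that step is written
as a quantile transform. The second moment then becomes the integral of
a bounded function against a finite measure that does not depend on
$\lambda$, so Fatou's lemma applies. Only the definition of regular
variation is used, and the tail asymptotics of $X$ come out as a
by-product. For $w_\lambda(X)$, symmetry allows the largest step to be
placed last. This is why one term suffices in \eqref{eq:HS}. It also
covers $c<1$, where the earlier argument does not apply because the
steps after the large one may still carry weights.

Section \ref{sec:alg} fixes the notation, and Section \ref{sec:main}
contains the proof. For completeness, Section \ref{sec:rm} shows how a
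second moment bound leads to the efficiency results for risk measures.
The counterexamples are in Section \ref{sec:ex}.

\section{Dynamic mixture algorithms}\label{sec:alg}

Under $P$ the steps $Z_1,\dots,Z_n$ are independent with distribution
function $F$ and density $f$. For some $\alpha>0$ the tail $\Fb=1-F$
satisfies $\Fb(\lambda y)/\Fb(\lambda)\to y^{-\alpha}$, $y>0$, as
$\lambda\to\infty$. Put $S_0=0$, $S_j=Z_1+\dots+Z_j$, $X=S_n$, and
\begin{align*}
  \kappa=\Fb(\lambda),\qquad y_j=Z_j/\lambda,\qquad s_j=S_j/\lambda .
\end{align*}
The function $Q(u)=\inf\{x:\Fb(x)\le u\}$ maps the uniform distribution
on $(0,1)$ to $F$. Moreover,
\begin{align}\label{eq:Q}
  Q(\kappa t)>\lambda y\iff t<\Fb(\lambda y)/\kappa,
  \qquad\text{and hence}\qquad Q(\kappa t)/\lambda\to t^{-1/\alpha}
\end{align}
for each $t>0$.

Fix $p_1,\dots,p_{n-1}\in(0,1)$, and let $p_n=0$ and $q_j=1-p_j$. Under
the sampling measure $P_\lambda$ the step $Z_j$ is drawn from $f$ if
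$s_{j-1}>1$, and from $p_jf+q_jg_j(\cdot\mid S_{j-1})$ otherwise. The
densities $g_j$ may depend on $\lambda$. The weight of a path is
$W=L_1\cdots L_n$, where
\begin{align*}
  L_j=1\quad\text{if }s_{j-1}>1,\qquad
  L_j=\frac{f(Z_j)}{p_jf(Z_j)+q_jg_j(Z_j\mid S_{j-1})}
  \quad\text{otherwise},
\end{align*}
and $0/0=0$. If all $L_j$ are finite on an event $A$, then
$E_\lambda[W;A]=P(A)$ and $E_\lambda[W^2;A]=E[W;A]$. Write
\begin{align*}
  H_j(y\mid s)=\frac{f(\lambda y)}{\kappa\,g_j(\lambda y\mid\lambda s)} .
\end{align*}
Here $0/0$ may be given any non-negative value, and for $j=1$ only $s=0$
is considered. Dropping either term of the mixture gives
\begin{align}\label{eq:L}
  L_j\le\frac1{p_j}\quad\text{if }j<n,\qquad
  L_j\le\frac{\kappa}{q_j}H_j(y_j\mid s_{j-1})
  \quad\text{if }s_{j-1}\le1 .
\end{align}

Two standard facts will be used, though not in the proof of Theorem
\ref{thm:main}. Let $R$ be regularly varying with index $-\rho<0$, and
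let $\delta>0$. Then $R(\lambda y)/R(\lambda)\to y^{-\rho}$ uniformly in
$y\ge\delta$. For each $\beta<\rho$ this ratio is also at most
$Cy^{-\beta}$ for $y\ge\delta$ and large $\lambda$ (Potter's bound). See
\citet{BGT87}, Theorems 1.5.2 and 1.5.6.

\section{The second moment bound}\label{sec:main}

Fix $a\in(0,1)$ and $c_0>0$, and let
\begin{align*}
  D_j(c)=\{(s,y): s\le c(1-(1-a)^{j-1}),\ y>a(c-s)\}.
\end{align*}
Throughout this section the following are assumed for each $c\ge c_0$
and $1\le j\le n$.
\begin{itemize}
\item A large step has a small weight:
  \begin{align}\label{eq:A}
    \limsup_{\lambda\to\infty}\ \sup_{(s,y)\in D_j(c)}H_j(y\mid s)<\infty .
  \end{align}
\item A last step that crosses the level has a bounded weight:
  \begin{align}\label{eq:B}
    \limsup_{\lambda\to\infty}\ \sup_{s\le c<s+y}\kappa H_n(y\mid s)<\infty .
  \end{align}
\item There are continuous functions $h_j\ge0$ such that, as
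  $\lambda\to\infty$,
  \begin{align}\label{eq:C}
    H_j(y\mid s)\to h_j(y\mid s)\quad\text{uniformly on }D_j(c).
  \end{align}
\end{itemize}
These are conditions (5.2)--(5.4) of \citet{HS09b}. Their theorem leaves
the level in the first two unspecified, and we let it range over
$c\ge c_0$, as in the third. The normalizing tail in \eqref{eq:C} is
that of one step, as in their examples. Their form of \eqref{eq:A} has
$(1-a)^j$ in place of $(1-a)^{j-1}$ and implies ours. The terms in
\eqref{eq:HS} are
\begin{align*}
  \varphi_i(c)=\frac1{\pi_i}\int_c^\infty h_i(y\mid0)\,\alpha y^{-\alpha-1}dy,
  \qquad \pi_i=p_1\cdots p_{i-1}q_i .
\end{align*}

Since ties have probability zero, $\{X>c\lambda\}$ is almost surely the
disjoint union of
\begin{align*}
  A_i=\{X>c\lambda,\ Z_i>Z_j\text{ for all }j\ne i\},\qquad 1\le i\le n .
\end{align*}
Note that $y_i>c/n$ on $A_i$. We begin with the bound on the weight. The
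observation that some step falls in one of the sets $D_k$ is taken from
\citet{HS09a}, Lemma 3.1.

\begin{lem}\label{lem:bdd}
  Let $c_0\le1$ and $c\ge c_0$, and suppose that $c\ge1$ or $i=n$. There
  is a constant $C$ such that, for large $\lambda$, all $L_j$ are finite
  and $W\le C\kappa$ on $A_i$.
\end{lem}

\begin{proof}
Put $b=\min(c,1)$. As $s_n>b$, there is a first $k\ge1$ with
$b-s_k<b(1-a)^k$. Then $b-s_{k-1}\ge b(1-a)^{k-1}$ and
$b-s_k<(1-a)(b-s_{k-1})$, which says that $(s_{k-1},y_k)\in D_k(b)$.
Thus $L_k=O(\kappa)$ by \eqref{eq:L} and \eqref{eq:A}.

Since $L_j\le1/p_j$ for $j<n$, it remains to bound $L_n$ when
$s_{n-1}\le1$. If $c\ge1$, the interval $[s_{n-1},s_n)$ contains $1$. If
$c<1$ and $i=n$, it has length more than $c/n$ and ends above $c$, so it
contains one of the finitely many levels $c,\,c+c/n,\,c+2c/n,\dots$
below $2$. In both cases \eqref{eq:B} gives $L_n=O(1)$.
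\end{proof}

\begin{thm}\label{thm:main}
  Let $c_0\le1$. Then
  \begin{align}
    \limsup_{\lambda\to\infty}
    \frac{E_\lambda[w_\lambda(X)^2;\,X>c\lambda]}{\Fb_X(\lambda)^2}
    &\le\varphi_n(c), && c\ge c_0,\label{eq:marg}\\
    \limsup_{\lambda\to\infty}
    \frac{E_\lambda[W^2;\,X>c\lambda]}{\Fb_X(\lambda)^2}
    &\le\frac1{n^2}\sum_{i=1}^n\varphi_i(c), && c\ge1.\label{eq:path}
  \end{align}
\end{thm}

\begin{proof}
Suppose that $c\ge1$ or $i=n$, and fix $T>(c/n)^{-\alpha}$. Substitute
$Z_i=Q(\kappa t)$. By \eqref{eq:Q}, the event $A_i$ forces $t<T$ when
$\lambda$ is large, so
\begin{align}\label{eq:sub}
  \frac{E[W;A_i]}{\kappa^2}
  =\int_0^T E\Big[\Big(\frac{W}{\kappa}\,I_{A_i}\Big)
  \Big|_{Z_i=Q(\kappa t)}\Big]\,dt ,
\end{align}
where the expectation is over the other steps. The integrand is at most
$C$ by Lemma \ref{lem:bdd}.

Hold $t$ and the other steps fixed, put $y=t^{-1/\alpha}$, and let
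$\lambda\to\infty$. By \eqref{eq:Q}, $s_j\to0$ for $j<i$ and $s_j\to y$
for $j\ge i$. If $y<c$, then $A_i$ eventually fails. If $y>c$, then
eventually $A_i$ holds and $(s_{i-1},y_i)\in D_i(\min(c,1))$. In that
case any factors $L_j$ with $j>i$ eventually equal $1$, because $i<n$
implies $y>c\ge1$. For $y\ne c$, \eqref{eq:L} and \eqref{eq:C} therefore
give
\begin{align*}
  \limsup_{\lambda\to\infty}\frac{W}{\kappa}\,I_{A_i}
  \le\frac{h_i(y\mid0)}{\pi_i}\,I\{y>c\}.
\end{align*}
By Fatou's lemma,
\begin{align}\label{eq:key}
  \limsup_{\lambda\to\infty}\frac{E[W;A_i]}{\kappa^2}
  \le\frac1{\pi_i}\int_0^{c^{-\alpha}}h_i(t^{-1/\alpha}\mid0)\,dt
  =\varphi_i(c).
\end{align}
The same substitution, with $c=1$ and with $1$ in place of $W/\kappa$,
gives $P(A_i)/\kappa\to1$ by bounded convergence. Thus
$\Fb_X(\lambda)\sim n\kappa$, and summing \eqref{eq:key} over $i$ proves
\eqref{eq:path}.

For a Borel set $B\subset(c\lambda,\infty)$, symmetry under $P$ gives
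\begin{align*}
  \mu(B)=nP(X\in B,\ A_n)=E_\lambda[nWI_{A_n};\,X\in B].
\end{align*}
Hence $w_\lambda$ exists on $(c\lambda,\infty)$, and there
\begin{align}\label{eq:cond}
  w_\lambda(X)=E_\lambda[nWI_{A_n}\mid X].
\end{align}
By Jensen's inequality
$E_\lambda[w_\lambda(X)^2;X>c\lambda]\le n^2E[W;A_n]$. Now
\eqref{eq:marg} follows from \eqref{eq:key} with $i=n$.
\end{proof}

\begin{rem}\label{rem:path}
The proof of \eqref{eq:path} uses the assumptions only at level $1$, and
for $j=n$ only where $s+y>1$. It therefore also proves Theorem 3.2 of
\citet{HS09a}, without regular variation of the density.

To bound the second moment of $W$ for $c<1$, one must control the last
step when it starts between $c$ and $1$. If \eqref{eq:B} holds with the
supremum over $s\le1$, $s+y>c_0$, then the proof of Lemma \ref{lem:bdd}
gives $W\le C\kappa$ on all of $\{X>c_0\lambda\}$. For $c_0\le c<1$, the
left side of \eqref{eq:path} is then at most
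$n^{-2}\sum_i\varphi_i(1)+C(c^{-\alpha}-1)/n$.
\end{rem}

When the density is regularly varying, there is a second proof of
\eqref{eq:marg} that allows $c_0>1$. It uses neither Lemma \ref{lem:bdd}
nor \eqref{eq:B}. As in the analysis of defensive sampling \citep{OZ00},
the mixture is bounded below by one of its components.

\begin{prop}\label{prop:dens}
  If $f$ is regularly varying with index $-\alpha-1$, then
  \eqref{eq:marg} holds for any $c_0>0$.
\end{prop}

\begin{proof}
By symmetry, $X$ has the density
\begin{align*}
  f_X(x)=nE\big[f(x-S_{n-1});\ x-S_{n-1}>Z_j\text{ for all }j<n\big].
\end{align*}
The argument of $f$ is at least $x/n$ on this event, so $f_X\sim nf$ by
bounded convergence. By Potter's bound it follows that
$\Fb_X(\lambda)\sim n\kappa$, and that
$\lambda f_X(\lambda y)/\Fb_X(\lambda)\to\alpha y^{-\alpha-1}$ with an
integrable majorant on $(c,\infty)$.

Under $P_\lambda$, step $j<n$ has conditional density at least $p_jf$.
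Fix a large $M$. For $\lambda>M$ the density of $\nu_\lambda$ at $x$ is
then at least
\begin{align*}
  \pi_nE\big[g_n(x-S_{n-1}\mid S_{n-1});\ |S_{n-1}|\le M\big].
\end{align*}
Here $g_n=f/(\kappa H_n)$, and $f(x-S_{n-1})\sim f_X(x)/n$ uniformly on
$\{|S_{n-1}|\le M\}$. Hence, uniformly in $y>c$,
\begin{align*}
  \frac{w_\lambda(\lambda y)}{\Fb_X(\lambda)}
  \le\frac{1+o(1)}{\pi_nP(|S_{n-1}|\le M)}
  \sup_{|s|\le M/\lambda}H_n(y-s\mid s).
\end{align*}
For large $\lambda$ all the points $(s,y-s)$ lie in $D_n(c)$. The
supremum is thus bounded, by \eqref{eq:A}, and tends to $h_n(y\mid0)$,
by \eqref{eq:C}. The ratio in \eqref{eq:marg} is the integral of the
left side against $\lambda f_X(\lambda y)\,dy/\Fb_X(\lambda)$ over
$(c,\infty)$. Apply Fatou's lemma and let $M\to\infty$.
\end{proof}

\section{Efficient calculation of risk measures}\label{sec:rm}

This section recovers the efficiency results in Section 4 of
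\citet{HS09b}. No novelty is claimed for the method. Here $X$ may be any
random variable with a continuous density $f_X$ and a tail that is
regularly varying with index $-\alpha$. Its Value-at-Risk and expected
shortfall are
\begin{align*}
  \xi_p=\inf\{x:\Fb_X(x)\le1-p\},\qquad
  \gamma_p=\frac1{1-p}\int_p^1\xi_u\,du .
\end{align*}
Let $V\ge0$ be a weight, such as $W$ or $w_\lambda(X)$, with
$E_\lambda[V;X\in B]=\mu(B)$ for Borel sets
$B\subset(c_0\lambda,\infty)$. Given independent copies $(X_k,V_k)$
under $P_\lambda$, define $\hat\xi_p$ and $\hat\gamma_p$ by replacing
$\Fb_X$ with $\Fb_N(x)=N^{-1}\sum_{k\le N}V_kI\{X_k>x\}$.

The next result is known; see \citet{G96}, \citet{HS09b} and
\citet{SH10}. The remainder estimate in its proof is Corollary 2.1 of
\citet{WZ22}; see also \citet{BJPZ08}.

\begin{prop}
  Suppose that $\xi_p>c_0\lambda$, $f_X(\xi_p)>0$ and
  $E_\lambda[V^2;X>\xi_p-\vep]<\infty$ for some $\vep>0$. Put
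  \begin{align*}
    \sigma_p^2=\frac{\Var_\lambda(VI\{X>\xi_p\})}{f_X(\xi_p)^2},\qquad
    \tau_p^2=\frac{\Var_\lambda(V(X-\xi_p)_+)}{(1-p)^2}.
  \end{align*}
  As $N\to\infty$, $\sqrt N(\hat\xi_p-\xi_p)$ converges weakly to
  $\mathcal N(0,\sigma_p^2)$. If $V(X-\xi_p)_+$ is square integrable,
  then $\sqrt N(\hat\gamma_p-\gamma_p)$ converges weakly to
  $\mathcal N(0,\tau_p^2)$.
\end{prop}

\begin{proof}
Let $x_N=\xi_p+z/\sqrt N$. The mean of
$\sqrt N(\Fb_N(x_N)-\Fb_N(\xi_p))$ tends to $-zf_X(\xi_p)$, and its
variance tends to $0$ by dominated convergence. Since $\hat\xi_p\le x_N$
exactly when $\Fb_N(x_N)\le1-p$, the first claim follows from the
central limit theorem for $\Fb_N(\xi_p)$.

By Fubini's theorem,
\begin{align}\label{eq:es}
  (1-p)\gamma_p=(1-p)\xi_p+\int_{\xi_p}^\infty\Fb_X(x)\,dx ,
\end{align}
and likewise for the estimates. Therefore
\begin{align*}
  (1-p)(\hat\gamma_p-\gamma_p)=\int_{\xi_p}^\infty(\Fb_N-\Fb_X)\,dx
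  -\int_{\xi_p}^{\hat\xi_p}(\Fb_N-(1-p))\,dx .
\end{align*}
The first term is the centered average of the variables
$V_k(X_k-\xi_p)_+$. By monotonicity, the second has modulus at most
$|\hat\xi_p-\xi_p|\,|\Fb_N(\xi_p)-(1-p)|=O_P(1/N)$.
\end{proof}

Now let $p\to1$ and choose $\lambda=\lambda_p$ so that
$r=\xi_p/\lambda\to1$. Then $\Fb_X(\lambda)\sim1-p$. Assume that $c_0<1$
and that
\begin{align*}
  M_\lambda(c)=\frac{E_\lambda[V^2;X>c\lambda]}{\Fb_X(\lambda)^2}
  \quad\text{satisfies}\quad
  \limsup_{\lambda\to\infty}M_\lambda(c)\le\varphi(c)<\infty,
  \quad c\ge c_0 .
\end{align*}
For mixture algorithms, Theorem \ref{thm:main} and Remark \ref{rem:path}
supply such a function $\varphi$.

\subsection{Value-at-Risk}
The condition on the density in the next result is also used in the
proofs of Propositions 4.1 and 4.2 of \citet{HS09b}.

\begin{prop}
  If $xf_X(x)\sim\alpha\Fb_X(x)$, then
  $\limsup_{p\to1}\sigma_p^2/\xi_p^2\le(\varphi(c)-1)/\alpha^2$ for
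  $c_0\le c<1$. If $\varphi$ is continuous at $1$, this holds for $c=1$
  as well.
\end{prop}

\begin{proof}
Eventually $M_\lambda(r)\le M_\lambda(c)$, and
\[
  \frac{\sigma_p^2}{\xi_p^2}=\Big(\frac{1-p}{\xi_pf_X(\xi_p)}\Big)^2
  \Big(\frac{\Fb_X(\lambda)^2}{(1-p)^2}M_\lambda(r)-1\Big).\qedhere
\]
\end{proof}

\subsection{Expected shortfall}

\begin{prop}\label{prop:es}
  Let $\alpha>2$ and let $\varphi$ be non-increasing. Suppose that, for
  some $\beta>2$, $M_\lambda(c)\le Cc^{-\beta}$ for all $c\ge c_0$ and
  all large $\lambda$. Then
  \begin{align*}
    \limsup_{p\to1}\frac{\tau_p^2}{\gamma_p^2}\le\frac1{\alpha^2}
    \Big(2(\alpha-1)^2\int_1^\infty(c-1)\varphi(c)\,dc-1\Big).
  \end{align*}
  The bound is finite if $\varphi$ is regularly varying with index
  $-\alpha$. For $\varphi(c)=Kc^{-\alpha}$ it equals
  $\alpha^{-2}(2K(\alpha-1)/(\alpha-2)-1)$.
\end{prop}

\begin{proof}
By Potter's bound,
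$J=\int_r^\infty\Fb_X(c\lambda)/\Fb_X(\lambda)\,dc\to1/(\alpha-1)$. Thus
$\gamma_p/\lambda\to\alpha/(\alpha-1)$ by \eqref{eq:es}. Fubini's
theorem gives
\begin{align*}
  \frac{\tau_p^2}{\lambda^2}=\frac{\Fb_X(\lambda)^2}{(1-p)^2}
  \Big(2\int_r^\infty(c-r)M_\lambda(c)\,dc-J^2\Big),
\end{align*}
and the claim follows from Fatou's lemma.
\end{proof}

\begin{rem}
The uniform bound on $M_\lambda$ follows from Potter's bound whenever
$V=O(\Fb_X(\lambda))$ on $\{X>c_0\lambda\}$. For mixture algorithms this
holds for $w_\lambda(X)$ by \eqref{eq:cond}, and for $W$ under the
condition in Remark \ref{rem:path}.

Proposition 4.4 of \citet{HS09b} uses such uniformity in its proof
without stating it, and it cannot be omitted. Let $\Fb_X(x)=x^{-3}$,
$x\ge1$, and let $\nu_\lambda$ have density proportional to
$f_X(x)/(1+x^2/\lambda^3)$ on $(\lambda/2,\infty)$. Then
$M_\lambda(c)\to8c^{-3}$ for $c\ge1/2$, but $\tau_p^2=\infty$.
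\end{rem}

\section{Examples}\label{sec:ex}

We show that \eqref{eq:HS} can fail in each case left out of Section
\ref{sec:main}. Take $n=2$, $p_1=1/2$, $c=c_0$, $0<\vep\le1/2$, and
positive steps with $\alpha=2$. With $\delta(s)=a\max(c-s,(1-a)^2c)$,
let
\begin{align*}
  g_1(z\mid\lambda s)=\frac{f(z)I\{z>\delta(s)\lambda\}}{\Fb(\delta(s)\lambda)},
  \qquad g_2=\vep f+(1-\vep)g_1 .
\end{align*}
The common factor $f$ is cancelled in $H_j$. For $c'\ge c$ we have
$y>\delta(s)$ on $D_j(c')$, and also on the larger sets used by
\citet{HS09b}. Moreover $f/g_2\le1/\vep$. Hence
\eqref{eq:A}--\eqref{eq:C} hold, with $h_1=\delta(s)^{-2}$ and
$h_2=h_1/(1-\vep)$, and
\begin{align}\label{eq:rhs}
  \varphi_1(c)+\varphi_2(c)\le6a^{-2}c^{-4}.
\end{align}
Recall that $\Fb_X(\lambda)\sim2\kappa$.

\subsection{Levels below the threshold}
Let $c<1$. The event
\begin{align*}
  \{c\lambda<Z_1\le\lambda,\ Z_2\le a(1-a)^2c\lambda\}
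\end{align*}
has probability asymptotic to $(c^{-2}-1)\kappa$. On it
$L_1\sim2(ac)^{-2}\kappa$ and $L_2=1/\vep$. Its contribution to the
ratio in \eqref{eq:path} tends to $(ac)^{-2}(c^{-2}-1)/(2\vep)$, which
exceeds \eqref{eq:rhs} for small $\vep$. Thus \eqref{eq:HS} can fail for
$W$ when $c<1$.

\subsection{Conditions imposed only above the threshold}
Let $c=40$ and $a=39/40$. Let $B$ be the event that the integer part of
one step is in $(2\lambda,3\lambda]$ and that of the other is in
$(38\lambda,39\lambda-1]$. For large $\lambda$, on $B$ both steps lie in
$(\lambda,ac\lambda]$ and $X>c\lambda$. Hence $L_1=2$, $L_2=1$, and
\begin{align*}
  \frac{E_\lambda[W^2;B]}{\Fb_X(\lambda)^2}\sim\frac{2P(B)}{4\kappa^2}
  \to(2^{-2}-3^{-2})(38^{-2}-39^{-2})>4\cdot10^{-6}.
\end{align*}
The bound \eqref{eq:rhs} is less than $3\cdot10^{-6}$. Thus
\eqref{eq:HS} can fail for $W$ when $c_0>1$, even for Pareto steps.

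For a suitable density it fails for $w_\lambda(X)$ too. Choose integers
$t_k\in[k^5,(k+1)^5)$ one at a time so that the sums $t_j+t_k$,
$j\le k$, are all different. This is possible because fewer than $k^3$
values are excluded at stage $k$. Let a step be $t_K+U$, where
$P(K\ge k)=k^{-10}$ and $U$ is independent of $K$ with a continuous
density supported in $(0,1/2)$. Then $\Fb(x)\sim x^{-2}$, and $X$
determines the integer parts of the two steps up to order. So $B$ is
determined by $X$, and $w_\lambda(X)=E_\lambda[W\mid X]=2$ on $B$. The
computation above applies unchanged. Hence the assumption on $f$ in
Proposition \ref{prop:dens} cannot be dropped.

\end{document}
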